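# The Worst-Case Chernoff Bound for Latin Hypercube Sampling of Bounded Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chernoff bound of a Latin Hypercube estimator is known to be no larger than its Monte Carlo counterpart when the integrand is separable or monotone. We determine what is lost without these assumptions. Consider all integrands with values in $[0,1]$ and mean $\mu\in(0,1)$, in all dimensions. For the event that the average of $n$ samples is at least $b\in[\mu,1]$, the worst Latin Hypercube Chernoff bound equals the worst Monte Carlo one multiplied by
$$(1-b+1/n)^{-(\lfloor 1/\mu\rfloor-1)/2},$$
up to constants that depend only on $\mu$. For each $\mu$, a single indicator function of four variables attains this order for all $n$ and $b$. At $b=1$ the result concerns the probability itself: the largest probability that the whole sample falls in a set of volume $\mu$ has exact order $\mu^n n^{(\lfloor 1/\mu\rfloor-1)/2}$.

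## 1 Introduction

Consider a measurable function $h:[0,1]^d\to[0,1]$ whose integral $\mu\in(0,1)$ is estimated by $S_n/n$, where $S_n=\sum_{i=1}^n h(Z_i)$. When the $Z_i$ are independent and uniform, Hoeffding (1963) shows that for $b\in[\mu,1]$
$$\mathbb P(S_n/n\ge b)\le e^{-nD(b\|\mu)},\qquad D(b\|\mu):=b\log\frac b\mu+(1-b)\log\frac{1-b}{1-\mu}.$$
For an indicator function, the right-hand side is exactly the Chernoff bound.

The points of a *Latin Hypercube sample* (LHS), due to McKay, Beckman, and Conover (1979), are dependent. In terms of variance this can cost at most one sample, since $\mathrm{Var}^{LHS}\le\frac n{n-1}\mathrm{Var}^{MC}$ in every dimension (Owen 1997). Drew and Homem-de-Mello (2012) study the Chernoff bound $\exp(-nI^{LHS}(n,b))$ and prove that it is at most the Monte Carlo bound for separable and for monotone functions. In view of Owen's inequality, they suggest that it might be asymptotically no worse for general functions.

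We find the exact order of the possible loss. Let
$$\kappa:=\lfloor1/\mu\rfloor-1 .$$
Theorem 2 states that, uniformly in $n\ge1$ and $b\in[\mu,1]$,
$$\sup_{d,h}\ e^{-nI^{LHS}(n,b)}\ \asymp\ \Big(1-b+\frac1n\Big)^{-\kappa/2}e^{-nD(b\|\mu)}.\tag{1}$$
The supremum is over all $[0,1]$-valued $h$ with mean $\mu$, and the implied constants depend only on $\mu$. Thus the loss is bounded if and only if $\mu>1/2$, and its exponent jumps at $\mu=1/2,1/3,\dots$. At $b=1$, the one sample in Owen's inequality becomes $\kappa\log n/(2\log(1/\mu))+O(1)$ samples.

Earlier bounds restrict the function, depend on the dimension, or lose much more. For differences of anchored boxes, Gnewuch and Hebbinghaus (2021) obtain a factor $e^d$. Doerr and Gnewuch (2021) show, with sets of vanishing volume, that this factor must grow at least like $\sqrt d$.

The other relevant results concern permanents, which for indicator functions correspond to $b=1$. When $d=2$ and the set consists of $\mu n$ cells in each row, the inequality of Bregman (1973) gives a factor $O(n^{(1/\mu-1)/2})$. Our example is built on the block-diagonal matrices that are extremal there. Taranenko (2014) conjectures an extension to all $d$ and proves it up to $e^{o(n)}$ for fixed $d$. Barvinok and Samorodnitsky (2011) obtain a polynomial factor for weights bounded above and away from zero, with a degree that is exponential in $d$. The best dimension-free bound we could extract from the literature comes from applying Corollary 1.14 of Bristiel and Caputo (2024) to one coordinate at a time. It gives $\mu^{\log n!/\log n}$, a loss of $\exp(\Theta(n/\log n))$.

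Our upper bound follows the scheme of Bregman and of Barvinok and Samorodnitsky, in which one removes a point, rescales, and applies induction. We add a penalty that keeps the rescaling under control in every dimension, and we compute the leading cost of a step. That cost comes only from eigenvalues near $-1$ of an operator formed from the two-variable interactions of $h$. For $d=2$, the role of this spectrum is visible in the determinantal approximation of McCullagh (2014). A counting argument then shows that at most $\kappa$ such eigenvalues occur, whatever the dimension.

Section 2 collects notation and tools. Section 3 constructs the example, and Section 4 proves the upper bound and (1). Section 5 gives applications and Section 6 concludes.

## 2 Background

### 2.1 Large Deviations

As in Drew and Homem-de-Mello (2012), put
$$\phi_n(\theta)=\tfrac1n\log\mathbb E e^{\theta S_n},\qquad I^{LHS}(n,b)=\sup_\theta\,[\theta b-\phi_n(\theta)],$$
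where the sample is an LHS. For $b\ge\mu$, Jensen's and Markov's inequalities give
$$\mathbb P(S_n/n\ge b)\le e^{-nI^{LHS}(n,b)}=\inf_{\theta\ge0}\mathbb Ee^{\theta(S_n-nb)}.\tag{2}$$
Since $h\le1$, equality holds at $b=1$.

### 2.2 Latin Hypercube Sampling

Let $\pi^1,\dots,\pi^d$ be independent uniform permutations of $[n]=\{1,\dots,n\}$, and let $X_i=(\pi^1(i),\dots,\pi^d(i))\in\Omega:=[n]^d$. Given the permutations, the points $Z_i$ are independent and uniform in the cells of side $1/n$ indexed by the $X_i$. The points are exchangeable. For $F\ge0$ on $\Omega$ and $0\le\ell\le n$, define
$$W_{n,\ell}(F):=\mathbb E\prod_{i=1}^{n-\ell}F(X_i).$$
For a function on $[0,1]^d$, the analogous moment of the $Z_i$ equals $W_{n,\ell}$ of its cell averages.

Expectations, inner products and norms of functions on $\Omega$ refer to the uniform distribution, and $\|\cdot\|=\|\cdot\|_2$. The set $\Omega_x=\{y:y_j\ne x_j\text{ for all }j\}$ is a copy of $[n-1]^d$, and $\mathbb E_x$ denotes the average over it. For $n\ge2$ and $\ell<n$, conditioning on $X_1=x$ gives
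$$W_{n,\ell}(F)=\mathbb E\big[F(x)\,W_{n-1,\ell}(F|_{\Omega_x})\big].\tag{3}$$

Write $f=\sum_{U\subseteq[d]}f_U$ for the ANOVA decomposition and $f^{[k]}=\sum_{|U|=k}f_U$. The symbols $f^{[\le k]}$ and $f^{[\ge k]}$ denote the corresponding sums. An *additive* function is written $v=v_0+\sum_jv_j(x_j)$ with $\mathbb Ev_j=0$ for $j\ge1$, and we call the $v_j$ its components. Let $H$ be the space of additive functions with $v_0=0$.

Put $\rho=1/(n-1)$. A centered function of $y_j$ has average $-\rho$ times its value at $x_j$ over $[n]\setminus\{x_j\}$. Therefore
$$Tf(x):=\mathbb E_xf=\sum_k(-\rho)^kf^{[k]}(x).\tag{4}$$
To describe $f$ on $\Omega_x$ more precisely, define the following functions of $y$:
$$f^{x,[k]}(y)=\sum_{|U|=k}\sum_{V\supseteq U}(-\rho)^{|V|-k}f_V(x_{V\setminus U},y_U),\qquad K^f_x(y)=\sum_{j\ne l}f_{jl}(x_j,y_l).$$
The last sum is over ordered pairs.

**Lemma 1** *Let $n\ge3$ and $k\le2$.*

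(a) *Let $|U|=k$. Suppose $w(y_U)$ is centered in each variable and vanishes whenever $y_j=x_j$ for some $j\in U$. Then $\mathbb E_x[fw]=(1+\rho)^k\langle f^{x,[k]},w\rangle$.*

(b) *For uniform $x$ and an absolute constant $C$,*
$$\mathbb E\|f^{x,[k]}-f^{[k]}\|^2\le C\rho^2\|f\|^2,\qquad \mathbb E\|f^{x,[1]}-f^{[1]}+\rho K^f_x\|^2\le C\rho^4\|f\|^2 .$$

*Proof.* For (a), apply (4) to the coordinates outside $U$. By the vanishing condition, the remaining average is $(1+\rho)^k$ times the uniform one. Terms with $V\not\supseteq U$ then disappear because $w$ is centered.

For (b), the terms defining $f^{x,[k]}$ are orthogonal as functions of $(x,y)$. Those with $|V|=i$ contribute $\binom ik\rho^{2(i-k)}\|f^{[i]}\|^2$. Sum over $i>k$ for the first bound, and over $i\ge3$ with $k=1$ for the second. □

### 2.3 Moment Inequalities

We use two standard facts. By Bennett's bound on moment generating functions, bounds on the mean, the variance and the components of an additive function $v$ give a bound on $\mathbb Ee^{q|v|}$ for each $q$. Also, independent centered random vectors in a Euclidean space satisfy
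$$\mathbb E\Big\|\sum_jY_j\Big\|^4\le3\Big(\sum_j\mathbb E\|Y_j\|^2\Big)^2+\sum_j\mathbb E\|Y_j\|^4.\tag{5}$$

We also need sharp hypercontractivity (Wolff 2007; see O'Donnell 2014, Theorem 10.18 and its tensorization in Chapter 10). Let $T_\sigma f=\sum_k\sigma^kf^{[k]}$, $n\ge3$, $q>2$ and $L=\log(n-1)$. Then $\|T_\sigma f\|_q\le\|f\|$ on $[n]^d$ whenever $\sigma\ge0$ and $\sigma^2\le\sinh(L/q)/\sinh(L-L/q)$. In particular, one may take $\sigma^2=2L\rho/q$.

**Lemma 2** *Given $A,B>0$, the following holds for all large $n$ and all $d$. If $\|f\|\le B$ and $N=(n-1)Tf^{[\ge2]}$, then $\mathbb P(|N|>s)\le e^{-As}$ for $1\le s\le n$.*

*Proof.* We may assume $A>2$. Take $q=As$ and $\sigma^2=2L\rho/q$. For large $n$ we have $\rho\le\sigma$. Since $T=T_\sigma T_{-\rho/\sigma}$,
$$\|N\|_q\le(n-1)(\rho/\sigma)^2B=\frac{qB}{2L}\le\frac se .$$
Apply Markov's inequality. □

## 3 The Lower Bound

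Let $k=\lfloor1/\mu\rfloor=\kappa+1$. The following set has volume $\mu$:
$$A_\mu=\big\{z\in[0,1]^4:\ \lfloor kz^1\rfloor=\lfloor kz^2\rfloor,\ \ (z^3+z^4)\bmod1<k\mu\big\}.$$
When $1/\mu$ is an integer, only the first two coordinates matter.

**Proposition 1** *There is $c=c(\mu)>0$ such that, for all $n\ge1$ and $0\le\ell\le n$,*
$$\mathbb P(Z_1,\dots,Z_{n-\ell}\in A_\mu)\ge c\,\mu^{n-\ell}\Big(\frac{n+1}{\ell+1}\Big)^{\kappa/2}.$$

*Proof.* Put $m=n-\ell$. The two conditions defining $A_\mu$ use different coordinates, so their probabilities multiply.

The cell averages for the second condition form an $n\times n$ matrix whose row and column means all equal $k\mu$. Friedland (1982) proves that, among doubly stochastic matrices, the constant matrix minimizes the sum of the permanents of the $m\times m$ submatrices. Hence the first $m$ points all satisfy the second condition with probability at least $(k\mu)^m$.

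The first condition asks that the words $(\lfloor kZ_i^1\rfloor)_{i\le m}$ and $(\lfloor kZ_i^2\rfloor)_{i\le m}$ coincide. These words are independent and identically distributed, and each is exchangeable. If $p(\nu)$ is the probability that the letter counts are $\nu=(\nu_1,\dots,\nu_k)$, the words coincide with probability
$$\sum_\nu p(\nu)^2\Big/\binom m{\nu_1,\dots,\nu_k}\ \ge\ c\,k^{-m}(m+1)^{\kappa/2}\sum_\nu p(\nu)^2,$$
by Stirling's formula.

Among all $n$ points, each letter count is within 2 of $n/k$. Given these totals, $\nu_a$ is hypergeometric with variance at most $s=\min(m,\ell)$. By Chebyshev's inequality, some set of $O((s+1)^{\kappa/2})$ vectors carries half of the mass of $p$. The Cauchy–Schwarz inequality then gives $\sum p(\nu)^2\ge c(s+1)^{-\kappa/2}$. Finally, $\frac{m+1}{s+1}\ge\frac{n+1}{2(\ell+1)}$. □

## 4 The Upper Bound

Fix $M\ge1$. In Sections 4.1–4.3 we put $\kappa=\lfloor M\rfloor-1$; eventually $M$ will be $1/\mu$. Constants, error terms and the meaning of "large $n$" depend only on $M$ and on a parameter $\eta$ introduced in Section 4.2. They never depend on $d$ or $\ell$.

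### 4.1 The Interaction Operator

For $G:\Omega\to[0,M]$, write $K_x=K^G_x$. Define a self-adjoint operator on $H$ by $(Ku)(x)=\langle K_x,u\rangle$, with eigenvalues $\lambda_i$ and orthonormal eigenfunctions $e_i$. Then
$$\langle u,Ku\rangle=\mathbb E[G^{[2]}u^2],\qquad K_x=\sum_i\lambda_ie_i(x)e_i,\qquad\sum_i\lambda_i^2=2\|G^{[2]}\|^2 .$$

We have $K_x=\sum_jK_{j,x_j}$, where $K_{j,a}(y)=\sum_{l\ne j}G_{jl}(a,y_l)$. The function $K_{j,a}$ is an orthogonal projection of the difference between $G|_{x_j=a}$ and the average of $G$ over $x_j$. Hence $\|K_{j,a}\|\le M$. It follows that a normalized eigenfunction $e$ with eigenvalue $\lambda\le-1/2$ has components bounded by $2M$, and so $\|e\|_4\le C$. Since $e^2$ has no ANOVA terms of order above two,
$$0\le\mathbb E[Ge^2]=1+\lambda+O(\|G^{[\le1]}-1\|).\tag{6}$$

The next result is the source of the integer part in (1).

**Proposition 2** *There is $\delta=\delta(M)\in(0,1/2)$ such that, whenever $\|G^{[\le1]}-1\|\le\delta$, at most $\kappa$ eigenvalues of $K$, counted with multiplicity, are at most $-1+\delta$.*

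*Proof.* Suppose not. Then there is a sequence of counterexamples with $\delta\to0$, each having $k=\lfloor M\rfloor$ such eigenfunctions. The vector $Y=(e_1,\dots,e_k)=\sum_jY_j(x_j)$ is a sum of independent, centered, uniformly bounded vectors, and its covariance is the identity. By (6), $\mathbb E[G|Y|^2]=O(\delta)$.

Let $r=\delta^{1/4}$ and $G^\circ=G\mathbf 1\{|Y|\le r\}$. Then $\|G-G^\circ\|\to0$, so $\varepsilon:=\delta+\|(G^\circ)^{[\le1]}-1\|\to0$. Call $a$ *regular* for coordinate $j$ if $\mathbb E[G^\circ\mid x_j=a]\ge1-\varepsilon-\sqrt\varepsilon$. Chebyshev's inequality gives
$$\sum_j\mathbb P(x_j\text{ is not regular})\le\varepsilon .$$
Let $A_j=\{Y_j(a):a\text{ regular}\}$. Because $G\le M$, uniformly in $j$ and $z\in A_j$,
$$\mathbb P(|Y|\le r)\ge\frac1M-o(1),\qquad\mathbb P(|Y-Y_j+z|\le r)\ge\frac1M-o(1).\tag{7}$$

We claim that there is $\tau>0$ such that, far enough along the sequence, every unit vector $\theta$ satisfies $\theta\cdot(z-z')\ge\tau$ for some $j$ and some $z,z'\in A_j$. If $\theta$ fails this, condition on the event that all coordinates are regular. That event has probability $1-o(1)$ and preserves independence. The variable $\theta\cdot Y$ becomes a sum of independent terms, each confined to an interval of length $\tau$, with total variance $1-O(\varepsilon)$. The Berry–Esseen theorem gives $\mathbb P(|Y|\le r)\le C\tau+o(1)$. For small $\tau$ this contradicts (7), which proves the claim.

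We can therefore choose $k$ differences $z-z'$, each at distance at least $\tau$ from the span of the previous ones. After relabeling and passing to a subsequence, they come from coordinates $1,\dots,p$ with $p\le k$. Pass to a further subsequence along which these differences converge, $A_1,\dots,A_p$ converge in the Hausdorff metric, and the laws of $Y_1,\dots,Y_p$ and $\sum_{j>p}Y_j$ converge weakly.

Keep the same notation for the limits, with independent summands. For $j\le p$ we have $Y_j\in A_j$ almost surely. By (7) and the portmanteau theorem,
$$\mathbb P(Y=0)\ge1/M,\qquad\mathbb P(Y-Y_j=-z)\ge1/M\quad(z\in A_j).$$

Let $V_j$ be the span of $\bigcup_{i\le j}(A_i-A_i)$, so that $V_0=\{0\}$ and $V_p=\mathbb R^k$. For each $y\in A_j$, the vectors $y-z$ with $z\in A_j$ span $V_j$ modulo $V_{j-1}$. At least $\dim V_j-\dim V_{j-1}$ of them therefore lie in $V_j\setminus V_{j-1}$. Conditioning on $Y_j=y$ yields
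$$\mathbb P(Y\in V_j\setminus V_{j-1})\ge(\dim V_j-\dim V_{j-1})/M.$$
These events and $\{Y=0\}$ are disjoint. Hence $k+1\le M$, a contradiction. □

Fix this $\delta$. Define $Re_i=(1+\lambda_i)^{-1}e_i$ if $\lambda_i>-1+\delta$, and $Re_i=0$ otherwise. Put $u_x=RK_x\in H$ and
$$Q(x):=\langle K_x,u_x\rangle=\langle u_x,(I+K)u_x\rangle=\sum_{\lambda_i>-1+\delta}\frac{\lambda_i^2}{1+\lambda_i}e_i(x)^2.\tag{8}$$

**Lemma 3** *For uniform $x$, the quantities $\|K_x\|^4$, $Q(x)^2$, $\|u_x\|_4^4$ and $\sum_lu_{x,l}(x_l)^2$ have expectation at most $C$.*

*Proof.* Apply (5) to $K_x=\sum_jK_{j,x_j}$. Since $\|R\|\le1/\delta$, this bounds the first two expectations and also $\mathbb E\|u_x\|^4$.

We can write $R=I+KB$, where $B$ is self-adjoint and $\|B\|\le1/\delta$. With $G_{jj}:=0$, it follows that $u_{x,l}(a')=\sum_j\gamma_{jl}(x_j,a')$, where
$$\gamma_{jl}(a,a')=G_{jl}(a,a')+\langle K_{l,a'},BK_{j,a}\rangle .$$
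This kernel is symmetric, bounded by a constant, and centered in each argument. Moreover
$$\sum_j\mathbb E\gamma_{jl}(x_j,a')^2=\|RK_{l,a'}\|^2\le C\|K_{l,a'}\|^2\le C.$$
By (5), $\mathbb Eu_{x,l}(a')^4\le C\|K_{l,a'}\|^2$. Averaged over $a'$ and summed over $l$, the right-hand side is bounded. A second use of (5) therefore bounds $\mathbb E\|u_x\|_4^4$.

Finally, conditioning on $x_l$ gives
$$\mathbb Eu_{x,l}(x_l)^2=\sum_{j\ne l}\mathbb E\gamma_{jl}(x_j,x_l)^2+\mathbb E\gamma_{ll}(x_l,x_l)^2\le C\,\mathbb E\|K_{l,x_l}\|^2 .$$
Sum over $l$. □

### 4.2 A Penalized Scaling Problem

Our penalty is
$$J(s)=6\Big(e^s-1-s-\frac{s^2}2-\frac{s^3}6\Big)=\int_0^se^{s-r}r^3\,dr.$$
It is convex, and with absolute constants
$$J'(s)=J(s)+s^3,\qquad J(s)\ge c\min(s^4,|s|^3),\qquad e^ss^6\le C(1+s^6)J(s).\tag{9}$$
For $\eta\in(0,1]$ and $G:\Omega\to[0,M]$, define
$$\Psi(a,s)=ae^s-1-s+\eta J(s),\qquad\Lambda_\eta(G)=\min_{v\text{ additive}}\mathbb E\,\Psi(G,v).$$
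Without the penalty, this is the usual problem of rescaling $G$ to have uniform marginals. We write $\Psi_s,\Psi_{ss},\Psi_{sss}$ for derivatives in the second argument.

**Lemma 4** *We have $|\Lambda_\eta(G)|\le C$. A minimizer $v$ exists and satisfies*
$$\Psi_s(G,v)^{[\le1]}=0.\tag{10}$$
*Its norm and its components are bounded by $C$, and so $\mathbb Ee^{q|v|}\le C_q$ for every $q$.*

*Proof.* We have $\Psi(a,s)\ge c(e^s+|s|^3)-C$ for $a\ge0$, while $\mathbb E\Psi(G,0)\le M$. So a minimizer exists, $|\Lambda_\eta(G)|\le C$, and $\mathbb E[e^v+|v|^3]\le C$. Equation (10) is the first-order condition.

Let $r=v-v_j$, which is independent of $x_j$. Then $e^{v_0}\le\mathbb Ee^r\le\mathbb Ee^v$ and $\|r\|\le\|v\|$. With $s=v_j(a)$, equation (10) reads
$$e^s\,\mathbb E[Ge^r\mid x_j=a]+\eta\,\mathbb EJ'(s+r)=1.\tag{11}$$
Since $J'(s)=6(e^s-1-s-s^2/2)$, these bounds on $r$ make the left-hand side tend uniformly to $\pm\infty$ as $s\to\pm\infty$. Hence $|s|\le C$. □

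The induction concerns the quantity
$$\Gamma_\eta(n,\ell):=\sup_{d,\ F:[n]^d\to[0,M]}\Big\{\log W_{n,\ell}(F)-n\Lambda_\eta\Big(\frac{n-\ell}nF+\frac\ell n\Big)\Big\}.$$
Since $\Lambda_\eta(1)=0$, we have $\Gamma_\eta(n,n)=0$. The choice $F=1$ and Lemma 4 give $0\le\Gamma_\eta(n,\ell)\le Cn$.

### 4.3 Removing One Point

Let $n$ be large, $0\le\ell<n$ and $F:\Omega\to[0,M]$. Put
$$t=1-\frac\ell n,\qquad G=tF+1-t,\qquad G'=G-\frac{\ell}{n(n-1)}(F-1).$$
Thus $G'$ is the mixture that appears in $\Gamma_\eta(n-1,\ell)$. Let $v$ attain $\Lambda:=\Lambda_\eta(G)$. Our task is to bound
$$\mathcal E:=\log W_{n,\ell}(F)-n\Lambda-\Gamma_\eta(n-1,\ell)$$
from above, so we assume $\mathcal E\ge0$ in Lemmas 5–7.

By (3), $g(x)=F(x)W_{n-1,\ell}(F|_{\Omega_x})/W_{n,\ell}(F)$ is a probability density. We also use
$$\psi=\Psi(G,v),\qquad\psi'=\Psi(G',v),\qquad\beta=\mathbb EJ(v),\qquad\xi=\eta\,(v^3)^{[1]},$$
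and the two nonnegative quantities
$$\mathcal D=\mathbb E\Big[g\log\frac g{Fe^v}-g+Fe^v\Big],\qquad\Delta(x)=(n-1)\big[T\psi'(x)-\Lambda_\eta(G'|_{\Omega_x})\big].$$
Here $\Delta(x)$ is the gain from optimizing $v$ again after $x$ has been removed.

**Lemma 5** *For every fixed $\eta$, we have $\|g\|_4\le C$ and*
$$\mathcal E\le\langle g,\xi\rangle-\mathcal D-\eta\beta+\rho\langle g^{[2]},\psi^{[2]}\rangle-\mathbb E[g\Delta]+O\Big(\frac{\ell+1}{n^2}\Big).\tag{12}$$

*Proof.* By the definition of $\Gamma_\eta$,
$$\log W_{n-1,\ell}(F|_{\Omega_x})\le\Gamma_\eta(n-1,\ell)+(n-1)T\psi'(x)-\Delta(x).\tag{13}$$
Also,
$$(n-1)\mathbb E\psi'=(n-1)\Lambda-(1-t)\mathbb E[(F-1)e^v].\tag{14}$$
Since $\mathcal E\ge0$, these imply $g\le C\exp(-\psi'^{[1]}+N)$, where $N=(n-1)T\psi'^{[\ge2]}$. They are complemented by the bound $g\le M^n/W_{n,\ell}(F)\le e^{Cn}$.

By Lemma 4, $\|\psi'\|\le C$ and the components of $\psi'^{[1]}$ are bounded. Thus $\psi'^{[1]}$ has bounded exponential moments. Lemma 2 with a large $A$, together with Cauchy–Schwarz, gives
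$$\mathbb Eg^4\le C\,\mathbb E\big[e^{-4\psi'^{[1]}+4N};\,N\le n\big]+e^{4Cn}\,\mathbb P(N>n)\le C.$$

Next, the definition of $g$ gives
$$\log W_{n,\ell}(F)=\mathbb E\big[g\log W_{n-1,\ell}(F|_{\Omega_x})\big]-\mathcal D+\mathbb E[Fe^v-1-v]-\langle g,v^{[1]}\rangle .$$
Insert (13). By (4) and $\|\psi'-\psi\|=O(\ell/n^2)$,
$$(n-1)\langle g,T\psi'\rangle=(n-1)\mathbb E\psi'-\langle g,\psi^{[1]}\rangle+\rho\langle g^{[2]},\psi^{[2]}\rangle+O\Big(\frac{\ell+1}{n^2}\Big).$$
By (14), $(n-1)\mathbb E\psi'+\mathbb E[Fe^v-1-v]=n\Lambda-\eta\beta$. Finally, (9) gives $\psi+v=\Psi_s(G,v)-\eta v^3$, so $(\psi+v)^{[1]}=-\xi$ by (10). This proves (12). □

**Lemma 6** *We have $\beta\le C(\log n)/n$. If $\eta$ is small enough in terms of $M$, then*
$$\langle g,\xi\rangle\le\mathcal D/2+\eta\beta+C\beta^{3/2}.$$

*Proof.* When $\ell=0$, $g$ is the density of $X_1$ after the sample has been reweighted by the symmetric weight $\prod_{i\le n}F(X_i)$. Each coordinate value occurs exactly once in the sample, so $g$ has uniform marginals and $\langle g,\xi\rangle=0$. Then (12) gives $\mathcal E\le C/n$. Consequently $\Gamma_\eta(n,0)\le C\log(n+1)$ for every fixed $\eta$.

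For general $\ell$, expand $\prod_i(tF(X_i)+1-t)$. The binomial law $B(n,t)$ has its mode at $n-\ell$, so $W_{n,\ell}(F)\le(n+1)W_{n,0}(G)$. Applying the preceding bound with $\eta/2$ gives
$$n\Lambda\le\log W_{n,\ell}(F)\le C\log n+n\Lambda_{\eta/2}(G)\le C\log n+n\Lambda-n\eta\beta/2 .$$
This proves the first assertion.

In the rest of the proof, $C_0$ denotes constants that depend only on $M$. We first record that $v$ is small. By (9),
$$|v_0|\le\|v\|\le\|v\|_3\le C_0\beta^{1/4},\tag{15}$$
and the definition of $J$ then gives $\mathbb Ee^v=1+o(1)$. The first three moments of independent centered variables are additive, and $\prod_j\mathbb Ee^{v_j}-1\ge\sum_j(\mathbb Ee^{v_j}-1)$. Hence $\sum_j\mathbb EJ(v_j)\le\mathbb EJ(v-v_0)$. By convexity and (9),
$$\beta\ge(1+v_0)\,\mathbb EJ(v-v_0)+v_0\,\mathbb E(v-v_0)^3 .$$
Therefore
$$\sum_j\mathbb EJ(v_j)\le C_0\beta,\qquad\sum_j\mathbb Ev_j^4\le C\beta.\tag{16}$$

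In (11) we now have $\mathbb Ee^r=1+o(1)$ and $\|r\|=o(1)$. For large $n$, it follows that $\eta J'(s)\le2$ and $Me^s+\eta J'(s)\ge1/2$. Since $J'(s)\ge s^7/840$ for $s\ge0$ and $J'(s)<0$ for $s<0$, we get $-\log(2M)\le s\le(1680/\eta)^{1/7}$. Thus
$$\eta(1+v_j^6)\le C_0\eta^{1/7}.\tag{17}$$

Young's inequality $gy\le g\log(g/f)-g+fe^y$, with $f=Fe^v$ and $y=2\xi$, gives
$$\langle g,\xi\rangle\le\frac{\mathcal D}2+\langle Fe^v,\xi\rangle+\frac M2\,\mathbb E\big[e^v(e^{2\xi}-1-2\xi)\big].\tag{18}$$
By (10), $t(Fe^v)^{[1]}=-\big(\eta J'(v)+(1-t)e^v\big)^{[1]}$. The $j$th component of this function is a nonincreasing function of $v_j$, whereas $\xi_j$ is a nondecreasing function of $v_j$. Hence $\langle Fe^v,\xi\rangle\le0$.

For the last term of (18), expand the cube, with $r=v-v_j$:
$$\xi_j-\eta v_j^3=\eta\big(-\mathbb Ev_j^3+3v_0(v_j^2-\mathbb Ev_j^2)+3v_j\mathbb Er^2\big).$$
By (15) and (16), these differences are uniformly $o(1)$ and their squared norms sum to $O(\beta^{3/2})$. Thus $\|\xi\|^2\le C\beta$. By (17), $|2\xi_j|\le1$ for small $\eta$ and large $n$.

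Put $\nu_j=e^{v_j}/\mathbb Ee^{v_j}\le e^{v_j}$ and
$$A=\sum_j\mathbb E[\nu_j(e^{2\xi_j}-1)],\qquad B=\sum_j\mathbb E[\nu_j(e^{2\xi_j}-1-2\xi_j)].$$
By (9), (16) and (17),
$$0\le B\le8\eta^2\sum_j\mathbb E[e^{v_j}v_j^6]+C\beta^{3/2}\le C_0\eta^{8/7}\beta+C\beta^{3/2}.$$
Also $|A-B|=2\big|\sum_j\langle\nu_j-1,\xi_j\rangle\big|\le C\|v\|\|\xi\|\le C\beta^{3/4}$. By independence,
$$\mathbb E[e^v(e^{2\xi}-1-2\xi)]\le(\mathbb Ee^v)(e^A-1-A+B)\le2B+C\beta^{3/2}.$$
Substitute this in (18) and choose $\eta$ with $MC_0\eta^{1/7}\le1$. □

Fix such an $\eta$, so that all constants now depend only on $M$. Lemmas 5 and 6 give
$$\mathcal E+\mathcal D/2\le\rho\langle g^{[2]},\psi^{[2]}\rangle-\mathbb E[g\Delta]+O(\ell/n^2+n^{-5/4}).\tag{19}$$
In particular $\mathcal D\le C/n$. Since $\mathcal D\ge\|\sqrt g-\sqrt{Fe^v}\|^2$, we have $\|g-Fe^v\|_1\le Cn^{-1/2}$. Interpolation with the $L^4$ bounds gives $\|g-Fe^v\|\le C\varepsilon$, where $\varepsilon:=n^{-1/6}$.

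Let $f=\Psi_s(G,v)$ and $\hat f=\Psi_{ss}(G',v)$. Hölder's inequality and (15) give $\|ve^{|v|}\|\le C\varepsilon$. Consequently
$$\|g-G\|\le C(\varepsilon+\ell/n),\qquad\|\psi-G+1\|+\|f-G+1\|+\|\hat f-G\|\le C\varepsilon.\tag{20}$$
Since $f^{[\le1]}=0$, also
$$\|G^{[\le1]}-1\|\le C\varepsilon.\tag{21}$$
Let $K$, $u_x$ and $Q$ be the objects of Section 4.1 for this $G$.

**Lemma 7** $\ \mathbb E[g\Delta]\ge\frac\rho2\mathbb E[gQ]-C(\ell/n^2+n^{-49/48})$.

*Proof.* By Lemmas 1, 3 and 4, together with (20) and (21), each of the following functions of $x$ has bounded mean square:
$$\|K_x\|,\qquad\|u_x\|_4,\qquad\Big(\sum_ju_{x,j}(x_j)^2\Big)^{1/2},\qquad Te^{8|v|}(x),$$
$$\frac{\|\rho^{-1}f^{x,[1]}+K_x\|}\varepsilon,\qquad\frac{|T\hat f(x)-1|}\varepsilon,\qquad\frac{\|\hat f^{x,[1]}\|}\varepsilon,\qquad\frac{\|\hat f^{x,[2]}-G^{[2]}\|}\varepsilon .$$
Call $x$ *good* if all of them are at most $\tau=n^{1/24}$. The other $x$ have probability $O(\tau^{-2})$.

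Fix a good $x$, and define $w\in H$ by
$$w_j(a)=\mathbf 1\{a\ne x_j\}\big(u_{x,j}(a)+\rho\,u_{x,j}(x_j)\big).$$
This is the orthogonal projection of $u_x$ onto the functions with $w_j(x_j)=0$ for all $j$. Hence $\|w\|\le\|u_x\|$, and a direct calculation gives
$$\|w-u_x\|^2=\rho\sum_ju_{x,j}(x_j)^2\le\rho\tau^2 .$$
On $\Omega_x$, the $w_j$ are the centered versions of the $u_{x,j}$. So (5) gives $\sum_j\mathbb E_xw_j^4\le\mathbb E_xw^4\le C\tau^4$. In particular $|w_j|\le Cn^{1/4}\tau$, and therefore $\mathbb E_xe^{8\rho|w|}\le C$.

By Lemma 1(a) and (8),
$$\mathbb E_x[fw]=(1+\rho)\langle f^{x,[1]},w\rangle=-\rho\big(Q(x)+O(\varepsilon\tau^2)\big).$$
On $\Omega_x$ we can write
$$w^2=(1+\rho)\|w\|^2+\chi+\sum_{j\ne l}w_jw_l,\qquad\chi=\sum_j\mathbf 1\{y_j\ne x_j\}(w_j^2-\mathbb E_xw_j^2).$$
The last two terms have norm $O(\tau^2)$, and Lemma 1(a) applies to their summands. Hence
$$\mathbb E_x[\hat fw^2]=\langle w,(I+K)w\rangle+O(\varepsilon\tau^3)=Q(x)+O(\varepsilon\tau^3).$$

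Now use $v+\rho w$ as a competitor for $\Lambda_\eta(G'|_{\Omega_x})$ and expand to second order. Since $|\Psi_{sss}(G',s)|\le Ce^{|s|}$, Hölder's inequality bounds the remainder by $C\rho^3\tau^4$. Also $|\Psi_s(G',v)-f|\le C\ell n^{-2}e^v$. We obtain
$$\Delta(x)\ge\frac\rho2Q(x)-C\rho\varepsilon\tau^3-\frac{C\ell}{n^2}\|u_x\|\big(Te^{2v}(x)\big)^{1/2}.$$

Integrate against $g$ over the good $x$. Here $\varepsilon\tau^3=n^{-1/24}$, and the last term contributes $O(\ell/n^2)$ by Lemmas 3–5. On the remaining $x$ use $\Delta\ge0$ and
$$\mathbb E[gQ;\,x\text{ not good}]\le C\|g\|_4\|Q\|\,\tau^{-1/2}\le Cn^{-1/48}.\qquad\square$$

**Proposition 3** *For all $n\ge2$ and $0\le\ell<n$,*
$$\Gamma_\eta(n,\ell)\le\Gamma_\eta(n-1,\ell)+\frac\kappa{2n}+C\Big(\frac\ell{n^2}+n^{-49/48}\Big).$$

*Proof.* Bounded $n$ are covered by enlarging $C$, so it suffices to bound $\mathcal E$ when $n$ is large and $\mathcal E\ge0$. By (20),
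$$\langle g^{[2]},\psi^{[2]}\rangle=\frac12\sum_i\lambda_i^2+O(\varepsilon+\ell/n).$$
The function $Q$ has bounded norm and no ANOVA terms of order above two. By (20), (21) and (8),
$$\mathbb E[gQ]=\mathbb E[(1+G^{[2]})Q]+O(\varepsilon+\ell/n)=\sum_{\lambda_i>-1+\delta}\lambda_i^2+O(\varepsilon+\ell/n).$$
Inserting these and Lemma 7 into (19) gives
$$\mathcal E\le\frac\rho2\sum_{\lambda_i\le-1+\delta}\lambda_i^2+C(\ell/n^2+n^{-49/48}).$$
By (21) and Proposition 2, the sum has at most $\kappa$ terms. By (6), each is at most $1+C\varepsilon$. □

### 4.4 The Main Results

**Theorem 1** *For each $M\ge1$ there is a constant $C$ with the following property. For all $d,n\ge1$, all $0\le\ell\le n$, and every measurable $F:[0,1]^d\to[0,M]$ with integral 1,*
$$\mathbb E\prod_{i=1}^{n-\ell}F(Z_i)\le C\Big(\frac{n+1}{\ell+1}\Big)^{(\lfloor M\rfloor-1)/2}.$$

*Proof.* Replace $F$ by its cell averages. Sum Proposition 3, starting from $\Gamma_\eta(\ell,\ell)=0$ if $\ell\ge1$ and from $\Gamma_\eta(1,0)\le C$ otherwise. Since $\sum_{i>\ell}\ell/i^2\le1$,
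$$\Gamma_\eta(n,\ell)\le\frac\kappa2\log\frac{n+1}{\ell+1}+C.$$
The competitor $v=0$ shows that $\Lambda_\eta(G)\le0$ whenever $\mathbb EG=1$. Hence $\log W_{n,\ell}(F)\le\Gamma_\eta(n,\ell)$. □

**Theorem 2** *Let $\mu\in(0,1)$ and $\kappa=\lfloor1/\mu\rfloor-1$. There are $c,C>0$, depending only on $\mu$, such that the following hold for all $n\ge1$ and $b\in[\mu,1]$.*

(a) *For every $d$ and every measurable $h:[0,1]^d\to[0,1]$ with mean $\mu$,*
$$\mathbb P(S_n/n\ge b)\le e^{-nI^{LHS}(n,b)}\le C\,(1-b+1/n)^{-\kappa/2}e^{-nD(b\|\mu)}.$$

(b) *For $h=\mathbf 1_{A_\mu}$,*
$$e^{-nI^{LHS}(n,b)}\ge c\,(1-b+1/n)^{-\kappa/2}e^{-nD(b\|\mu)}.$$

*In particular, the supremum of $\mathbb P(Z_1,\dots,Z_n\in A)$ over all dimensions and all sets $A$ of volume $\mu$ lies between $c\mu^nn^{\kappa/2}$ and $C\mu^nn^{\kappa/2}$.*

*Proof.* For $\theta\ge0$ put $\alpha=(1-\mu+\mu e^\theta)^{-1}$ and $p=\alpha\mu e^\theta$. Then $1-p=(1-\mu)\alpha$, and $p$ ranges over $[\mu,1)$. With $F=h/\mu$, convexity gives
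$$e^{\theta h}\le\alpha^{-1}\big(\alpha+(1-\alpha)F\big),$$
with equality for indicators. By exchangeability, $\mathbb E\prod_i(\alpha+(1-\alpha)F(Z_i))$ is the average of the moments in Theorem 1 when $\ell$ is a random variable $L$ with law $B(n,\alpha)$.

Jensen's inequality and the bound $\mathbb P(L\le n\alpha/2)\le e^{-n\alpha/8}$ show that
$$\mathbb E(L+1)^{-\kappa/2}\asymp(n\alpha+1)^{-\kappa/2}.$$
Also $\theta b+\log\alpha=D(b\|\mu)-D(b\|p)$. Theorem 1 with $M=1/\mu$ therefore gives
$$\mathbb Ee^{\theta(S_n-nb)}\le C(1-p+1/n)^{-\kappa/2}\,e^{nD(b\|p)-nD(b\|\mu)}.\tag{22}$$
Take $p=b$, or let $p\to1$ if $b=1$. By (2), this proves (a).

For $h=\mathbf 1_{A_\mu}$, Proposition 1 gives the reverse of (22), with $c$ in place of $C$, for every $\theta\ge0$. Part (b) thus follows from the inequality
$$e^{nD(b\|p)}\ge c\Big(\frac{1-p+1/n}{1-b+1/n}\Big)^{\kappa/2}.$$
If $1-p\le2(1-b)$, this holds because the ratio is at most 2. Otherwise the ratio is at most $1+n(1-p)$, while
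$$D(b\|p)\ge\frac{(b-p)^2}{2(1-p)}\ge\frac{1-p}8,$$
so it holds again. The final assertion is the case $b=1$, where (2) is an equality. □

Lower deviations are covered by applying the theorem to $1-h$.

## 5 Examples

**Example 1:** An LHS misses a region of volume $q\in(0,1)$ exactly when it lies in the complement. Monte Carlo misses the region with probability $(1-q)^n$. For $q<1/2$, the LHS probability is at most $C(q)(1-q)^n$ in every dimension. The worst ratio of the two probabilities has order $\sqrt n$ for $1/2\le q<2/3$, order $n$ for $2/3\le q<3/4$, and so on.

**Example 2:** Consider the stochastic program of minimizing $y$ subject to $y\ge|\lfloor2Z^1\rfloor-\lfloor2Z^2\rfloor|$ almost surely. Its solution is 1. The sampled problem returns 0 exactly when every point has $\lfloor2Z^1_i\rfloor=\lfloor2Z^2_i\rfloor$. This has probability $2^{-n}$ under Monte Carlo. Under LHS with $n$ even, it has probability
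$$\binom n{n/2}^{-1}\sim\sqrt{\pi n/2}\;2^{-n}.$$
The indicator involved is monotone in each argument when the other is fixed, but the direction depends on the other argument. So Proposition 6 of Drew and Homem-de-Mello (2012) must be read with one fixed direction for each coordinate.

**Example 3:** Fix $\mu\in(0,1)$. Consider a $d$-dimensional $(0,1)$-array of order $n$ with $\mu n^{d-1}$ ones in each hyperplane of one direction. Its permanent is $n!^{d-1}$ times its value of $W_{n,0}$, and hence is at most $C(\mu)\,n!^{d-1}\mu^nn^{\kappa/2}$.

For such arrays, Taranenko (2014) conjectures the bound $n!^{d-2}(r!)^{n/r}$ with $r=\lceil\mu n\rceil$. By Stirling's formula, this has order $n!^{d-1}\mu^nn^{(1/\mu-1)/2}$. The conjecture therefore holds for these arrays up to a factor depending only on $\mu$. If $1/\mu$ is not an integer, it holds as stated for all $n\ge n_0(\mu)$ and all $d\ge2$.

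## 6 Conclusions

For $[0,1]$-valued integrands with mean $\mu$, we have found the worst-case LHS Chernoff bound up to constants depending only on $\mu$, at every sample size and deviation level. The order reached with four variables is not exceeded in any dimension. When $\mu\le1/2$, no fixed number of additional samples makes up for the loss at $b=1$, so Owen's variance inequality has no direct counterpart for these bounds.

The result has two limitations. The constant in the upper bound is not explicit, because Proposition 2 uses compactness. For $b<1$, our matching lower bound concerns the Chernoff bound, and we have not determined the exact order of the worst-case deviation probability itself.
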